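# Sharp Long-Horizon Lower Bounds for the Embedded Mean-Variance Optimal Points Under Jump Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang, Forsyth and Li [9] prove a convergence theorem for the embedding technique in mean-variance (MV) optimization. They apply it to an asset-liability problem with lognormal jumps, discrete rebalancing, a leverage limit and liquidation upon insolvency. They exclude short sales as never optimal, and suggest simulation for larger problems. We quantify both steps over $n\to\infty$ periods of fixed length, assuming that the initial wealth covers the withdrawals. Let $\Lambda(n)=\zeta^{-1}\log n\sqrt{2\log\log n}$, where $\zeta$ is the standard deviation of the log jump size. Let the discounted expected gain $d$ be bounded away from zero and grow at most at an exponential rate below the Kelly rate. Without short sales, the least variance is $d^2e^{-(1+o(1))\Lambda(n)}$. With any positive finite limit on short sales, it is $d^2e^{-(2+o(1))\Lambda(n)}$. For bounded $d$ and no short sales, we determine the variance up to a factor $1+o(1)$. In that case plain Monte Carlo needs $e^{(1+o(1))\Lambda(n)}$ paths to estimate it, even when given the optimal control. With polynomially many paths, the convex hull post-processing returns unattainable points with probability tending to one.

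**Keywords:** mean-variance, embedding, asset-liability, short sales, insolvency, jump diffusion, Monte Carlo

**AMS Classification:** 91G10, 91G60, 93E20

## 1 Introduction

The purpose of this paper is to determine how small the variance of an embedded mean-variance (MV) optimal point can be over a long horizon, and how many simulated paths are needed to observe that variance.

### 1.1 Motivation

Consider an endowment which holds a bond and a stock index, pays scheduled liabilities and rebalances once a year. Its leverage is limited, and it stops trading if it becomes insolvent. In [9], this problem illustrates the convergence of the MV points computed from a discrete set of embedding parameters.

Two statements in [9] widen the reach of that result. Section 4.1 there asserts that a positive risk premium makes short sales unnecessary, so that the long-only frontier is the best available. Section 5 proposes that the points can also be computed by Monte Carlo methods.

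Both statements are affected by the same event. An MV investor steers towards a wealth target, and one large return can carry the wealth past it. The excess counts as risk, and a long-only investor cannot get rid of it. A short seller can, but is then exposed to insolvency from a second large return. We show that these rare events determine the long-horizon frontier.

### 1.2 Background

#### 1.2.1 Embedding approach

Let $\mathcal E$ and $\mathcal V$ be the mean and variance of terminal wealth $W_T$. The technique of [12, 15] replaces the minimization of $\mu\mathcal V-\mathcal E$, $\mu>0$, by the minimization of $E(W_T-\gamma/2)^2$ over a range of embedding parameters $\gamma$. It may generate spurious points, which are removed in [14] by taking an upper left convex hull. Theorem 3.1 of [9] shows that this procedure converges as the sampling of $\gamma$ is refined. It assumes exact solutions of the embedded problems and a fixed horizon.

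#### 1.2.2 Known frontiers

Without constraints, the least variance for a given expected gain decays exponentially in the number of periods [12]. The optimal strategy sells short when wealth is above the target. Removing the excess wealth instead is studied in [6, 8], and the resulting monotone problem is solved for independent returns in [3].

The closest earlier results are those of Cui, Gao, Li and Li [4] and Cui, Li and Li [5]; see [7] for continuous time. They express the frontier under a no-shorting or cone constraint through a recursion, recalled in Section 2.3. Their models have no leverage limit or insolvency rule. To our knowledge, the long-horizon behaviour of this recursion has not been determined for returns that are unbounded above, nor has that of the frontier in the model of [9].

### 1.3 Contributions of this paper

We use the model of [9] with $n$ periods of fixed length, and assume that the initial wealth covers all withdrawals. Let $V_n(d)$ be the least variance compatible with an expected gain of at least $d$ over the risk-free strategy, in discounted units. With $\zeta$ the standard deviation of the log jump size, define

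$$\Lambda(x)=\frac{\log x\,\sqrt{2\log\log x}}{\zeta}. \tag{1.1}$$

In the first two results, $d_0\le d\le e^{gn}$, where $d_0>0$ and $g$ is below the Kelly growth rate (2.4).

- Without short sales, $V_n(d)=d^2e^{-(1+o(1))\Lambda(n)}$ (Theorem 3.1). The exponential decay of the unconstrained problem is lost, and the leading term depends on no parameter other than $\zeta$. For bounded $d$, we determine $V_n(d)$ up to a factor $1+o(1)$.

- With any positive finite limit on short sales, $V_n(d)=d^2e^{-(2+o(1))\Lambda(n)}$ (Theorem 4.1). The long-only variance can therefore be improved by a superpolynomial factor, but the exponent can only be doubled.

- Without short sales and for bounded $d$, plain Monte Carlo estimation of an embedded point has a sharp threshold at $e^{(1+o(1))\Lambda(n)}$ paths (Theorem 5.1). Below it, the variance is underestimated by an unbounded factor, and neither the convex hull nor finer sampling of $\gamma$ removes the error.

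These results are asymptotic. They do not contradict the convergence theorem of [9], and they make no claim about the accuracy of its 20-year example.

Section 2 sets out the model. Sections 3 and 4 treat the problem without and with short sales. Section 5 concerns Monte Carlo methods, and Section 6 concludes.

## 2 The MV asset-liability problem

All amounts are discounted to time zero at the risk-free rate $r$. We write $y^\pm=\max(\pm y,0)$. Model parameters are fixed as $n\to\infty$.

### 2.1 Underlying processes

The discounted price of the risky asset follows the model of [13],

$$\log X_t=\beta t+\sigma B_t+\sum_{i=1}^{\pi_t}\log\xi_i .$$

Here $B$ is a Brownian motion, $\sigma>0$, and $\pi$ is a Poisson process of intensity $\lambda>0$. The $\log\xi_i$ are normal with mean $\nu$ and variance $\zeta^2>0$, and all these sources of randomness are independent. The drift is such that $EX_t=e^{(\eta-r)t}$ with $\eta>r$. Thus $X$ is a submartingale.

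The rebalancing dates are $t_i=i\Delta$, $0\le i\le n$, and $\mathcal F_i$ is the information at $t_i$. The returns $R_i=X_{t_i}/X_{t_{i-1}}-1$ are independent copies of $R=X_\Delta-1>-1$. Put $m=ER>0$ and $M=ER^2$.

Let $a_i\ge0$ be the withdrawal at $t_i$, $i\ge1$. Let $W_i$ be the wealth just after it, with $W_0>0$. An admissible strategy holds an $\mathcal F_i$-measurable amount $x_i$ in the risky asset, subject to

$$-pW_i^+\le x_i\le qW_i^+,\qquad 0\le p<\infty,\quad 1\le q<\infty .$$

The case treated in [9] is $p=0$. A position is held until the next date, unless the portfolio value becomes nonpositive first, in which case it is liquidated at once. If $\tilde R_{i+1}$ is the return up to the earlier of these two times, then

$$W_{i+1}=W_i+x_i\tilde R_{i+1}-a_{i+1}.$$

An insolvent investor keeps the debt and never trades again. By optional sampling,

$$0\le E[\tilde R_{i+1}\mid\mathcal F_i]\le m. \tag{2.1}$$

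**Assumption 2.1** (Funded plan). *The withdrawals do not depend on $n$, and $L=\sum_{i\ge1}a_i<W_0$. We write $z=W_0-L>0$.*

This includes the case of no withdrawals. With the other data of [9, Table 4.1], it holds for annual withdrawal rates up to 1.46, but not for the rate 6 used there.

### 2.2 Embedded problem

Define the surplus $Z_i=W_i-\sum_{j=i+1}^na_j$. Then $Z_n=W_n$, and $Z_0=\mathcal E_{rf}$ is the terminal wealth of the risk-free strategy. Under Assumption 2.1, we have $Z_i\le W_i\le Z_i+L$ and $z\le Z_0\le W_0$.

Write the target as $w=\gamma/2=Z_0+d$ with $d>0$. The gap $G_i=w-Z_i$ satisfies

$$G_0=d,\qquad G_{i+1}=G_i-x_i\tilde R_{i+1}. \tag{2.2}$$

The embedded value and the frontier are

$$U_n(d)=\inf EG_n^2,\qquad V_n(d)=\inf\{Var[W_n]:EW_n\ge\mathcal E_{rf}+d\}, \tag{2.3}$$

with both infima over admissible strategies. The Kelly growth rate of unlevered long portfolios is

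$$g^*=\sup_{0<f<1}E\log(1+fR)>0. \tag{2.4}$$

**Lemma 2.1.** *Let $0<\delta<1$. If $U_n(d')\ge\delta d'^2$ for all $d'\ge d$, then $V_n(d)\ge\delta d^2$. If $U_n(d)<\delta d^2$, then $V_n((1-\sqrt\delta)d)\le\delta d^2$.*

*Proof.* A strategy with mean $Z_0+d'$ has variance $EG_n^2$, where the gap is defined using $d'$. This gives the first claim. If $EG_n^2<\delta d^2$, then $Var[W_n]<\delta d^2$ and $|EG_n|<\sqrt\delta\,d$, which gives the second. □

### 2.3 The no-shorting recursion

For $0<c\le1$ and $k\ge0$, put

$$\ell_c(y)=c(y^+)^2+(y^-)^2,\qquad \Phi(k)=E\big[((kR-1)^+)^2\big].$$

The function $\Phi$ is increasing. It is the cost of overshooting a unit gap with the position $k$. We have

$$E\ell_c(1-kR)=c(1-2mk+Mk^2)+(1-c)\Phi(k), \tag{2.5}$$

which is strictly convex and coercive in $k$. Define

$$c_0=1,\qquad c_{j+1}=\min_{k\ge0}E\ell_{c_j}(1-kR), \tag{2.6}$$

and let $k_j$ be the minimizer. Then $0<c_{j+1}\le c_j$.

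This is the recursion of [4, 5] for one risky asset. If $x_i\ge0$ is the only constraint and there is no liquidation, the least variance is $c_nd^2/(1-c_n)$ [5, Theorem 2.1]. We use only the definition (2.6).

## 3 Asymptotic properties of the frontier without short sales

### 3.1 Preliminaries

For constants $a,C>0$, the function (1.1) satisfies

$$\Lambda(Cx^a)\sim a\Lambda(x),\qquad \log x=o(\Lambda(x)),\qquad \Lambda(x)=o(x^a).$$

#### 3.1.1 Large returns

The logarithmic tail of $X_\Delta$ is known [2]. We include a proof because we also need the pathwise statement (ii).

**Lemma 3.1.** *As $x\to\infty$, the following hold.*

*(i) For fixed $v\ge0$, both $E[X_\Delta^v;X_\Delta\ge x]$ and $\Phi(1/x)$ are of the form $e^{-(1+o(1))\Lambda(x)}$.*

*(ii) Fix $b_0>1$. There is $\psi(x)=e^{-(1+o(1))\Lambda(x)}$ such that, for every $b\in[b_0,x]$, the following hold together with probability at least $\psi(x)$:*

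- *$X_t>1-1/q$ for all $t\le\Delta$;*
- *$X_\Delta\ge2x$;*
- *$X_t\ge2b$ at the first time $t$ at which $X_t\ge b$.*

*Proof.* Put $y=\log x$. We begin with (ii). Choose $0<\epsilon_0<\log b_0$ with $e^{-\epsilon_0}>1-1/q$. The interval $I=[\log b-\epsilon_0,\log(2b)+\epsilon_0]$ lies in $(0,\infty)$, and its length $C_0$ does not depend on $b$. Let

$$s=\zeta\sqrt{2\log y},\qquad K=\lceil(y+C_0)/s\rceil .$$

Require that $|\beta t+\sigma B_t|\le\epsilon_0$ on $[0,\Delta]$ and that exactly $K$ jumps occur in this period. Require also that each $\log\xi_i$ is at least $s$, and that no partial sum of the $\log\xi_i$ lies in $I$. The partial sums then start below $I$ and end above it, and all three properties hold.

The Brownian requirement has a fixed positive probability, and $-\log P(\pi_\Delta=K)\sim K\log y$. The density of $\log\xi$ decreases on $[s,\infty)$ for large $x$. Hence, given the earlier jumps, each jump meets its requirements with probability at least $P(\log\xi\ge s+C_0)=y^{-1+o(1)}$. Since $2K\log y\sim\Lambda(x)$, this proves (ii).

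The lower bounds in (i) follow, using $\Phi(1/x)\ge P(R\ge2x)$. For the upper bounds, fix $\epsilon\in(0,1)$ and take $\theta=(1-\epsilon)\sqrt{2\log y}/\zeta$. Then

$$\log EX_\Delta^\theta=O(\theta^2)+\lambda\Delta\, e^{\nu\theta+\zeta^2\theta^2/2}=o(y).$$

Therefore $E[X_\Delta^v;X_\Delta\ge x]\le x^{v-\theta}EX_\Delta^\theta=e^{-(1-\epsilon+o(1))\Lambda(x)}$. Finally, $\Phi(1/x)\le E[X_\Delta^2;X_\Delta\ge x]$ for $x\ge1$. □

#### 3.1.2 Decay of $c_n$

**Lemma 3.2.** *We have $c_n=e^{-(1+o(1))\Lambda(n)}$ and $k_n\le n^{-1+o(1)}$. For fixed $\epsilon>0$, we have $c_{n+J}\sim c_n$ uniformly for $0\le J\le n^{1-\epsilon}$.*

*Proof.* The definition of $\ell_c$ and (2.5) give

$$c_{j+1}\ge\Phi(k_j),\qquad c_{j+1}\ge(1-2mk_j)c_j. \tag{3.1}$$

Take $k=1/(4mn)$. Using the first inequality if $k_j\ge k$, and the second otherwise, we obtain $c_{j+1}\ge\min\{\Phi(k),(1-\frac1{2n})c_j\}$. Hence $c_n\ge\frac12\min\{1,\Phi(k)\}$.

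For $k\le m/M$, (2.5) also gives $c_{j+1}\le(1-mk)c_j+\Phi(k)$, so that $c_n\le e^{-mkn}+n\Phi(k)$. Take $k=n^{\epsilon-1}$ with $\epsilon$ arbitrarily small. The first claim now follows from Lemma 3.1(i).

The first inequality in (3.1) then rules out $k_n\ge n^{\epsilon-1}$ for large $n$. The second gives $c_{n+J}/c_n\ge(1-n^{-1+o(1)})^J$, which proves the last claim. □

#### 3.1.3 A capped strategy

Let Assumption 2.1 hold. Put $u_i=\log(w/G_i)$ if $G_i>0$, and $u_i=\infty$ otherwise. Given $f\in(0,1)$ and numbers $\kappa_i\ge0$, consider

$$x_i=\min\{\kappa_i,fu_i\}\,G_i^+ . \tag{3.2}$$

This strategy stops investing once the target is reached. Note that $u_0\ge Z_0/w\ge(1+d/z)^{-1}$.

Let $\Psi(y)=\log y$ for $0<y\le1$, and $\Psi(y)=y-1$ for $1\le y\le\infty$. This function is increasing and concave, with $\log y\le\Psi(y)\le y$.

**Lemma 3.3.** *The strategy (3.2) is admissible for $p=0$ and is never liquidated. It satisfies $G_i<w$ and $u_{i+1}\ge(1-f)u_i$. If $h>0$ and $\kappa_i\le fh$, there is an $\mathcal F_i$-measurable $f_i\in[\kappa_i/h,f]$ such that*

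$$\Psi(u_{i+1}/h)\ge\Psi(u_i/h)+\log(1+f_iR_{i+1}). \tag{3.3}$$

*Proof.* Suppose that $0<G_i<w$, and let $k=\min\{\kappa_i,fu_i\}$. Since $u_iG_i\le w-G_i=Z_i$, we have $x_i\le fZ_i<W_i$. So there is no liquidation, and $Z_{i+1}>0$. Moreover $G_{i+1}=G_i(1-kR_{i+1})$, whence

$$u_{i+1}\ge u_i+kR_{i+1}\ge(1-f)u_i .$$

If $u_i\le h$, then $\Psi\ge\log$ gives (3.3) with $f_i=k/u_i\in[\kappa_i/h,f]$.

If $u_i>h$, then $k=\kappa_i$, and we take $f_i=k/h$. For $y\ge1$ and $s>-1$ we have $\Psi(y+s)-\Psi(y)\ge\log(1+s)$. This follows from linearity when $s\ge0$, and from concavity when $s<0$. Thus (3.3) holds again. The case $G_i\le0$ is trivial. □

**Lemma 3.4.** *Let $0<g<g^*$. There are $f,\theta\in(0,1)$ and $\alpha>0$ with the following property. For all large $n$, all $0<d\le e^{gn}$ and all $0<k\le f$, the strategy (3.2) with $\kappa_i\equiv k$ satisfies, at the date $l=\lceil\theta n\rceil$,*

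$$E(G_l^+)^2\le2w^2e^{-\alpha kn},\qquad E(G_l^-)^2\le w^2n\Phi(k). \tag{3.4}$$

*Proof.* Choose $f$, $g'$ and $\theta$ with $g<\theta g'$ and $g'<E\log(1+fR)$. Apply (3.3) with $h=k/f\le1$, so that $f_i=f$.

The variable $\log(1+fR)$ is bounded below. By Chernoff's bound, $\sum_{i\le l}\log(1+fR_i)\ge g'l$ outside an event of probability at most $e^{-\alpha n}$, for some $\alpha>0$. Outside that event,

$$u_l/h\ge\Psi(u_l/h)\ge g'l-\log(1+d/z)\ge\alpha n,$$

after decreasing $\alpha$ if necessary. Since $G_l^+=we^{-u_l}$ and $h\ge k$, the first bound follows.

For the second, the target is crossed at most once. Each period contributes at most $w^2\Phi(k)$. □

#### 3.1.4 A weighted lower bound

Liquidation changes the distribution of returns, so the model is not a special case of the one behind (2.6). The next lemma deals with this. Its weight $\delta$ will also locate the variance in Section 5. Let

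$$\rho=P(X_t>1-1/q\text{ for all }t\le\Delta)>0 .$$

**Lemma 3.5.** *Let $p=0$. Suppose that $\delta,\bar k\in(0,1]$ and the integer $J\ge0$ satisfy*

$$5\Phi(\bar k)\le\delta,\qquad c_J\le\delta\rho\,\Phi(\bar k). \tag{3.5}$$

*Let $A=\{\max_{i\le n}R_i>1/\bar k\}$. Then every admissible strategy satisfies*

$$E[G_n^2;A]+\delta E[G_n^2;A^c]\ge c_{n+J}\,d^2 .$$

*Proof.* Let $\omega_i=1$ if one of $R_1,\dots,R_i$ exceeds $1/\bar k$, and $\omega_i=\delta$ otherwise. Put $Y_i=E[\omega_nG_n^2\mid\mathcal F_i]$. We prove by backward induction that

$$Y_i\ge\omega_i(G_i^-)^2+c_{J+n-i}(G_i^+)^2. \tag{3.6}$$

The case $i=0$ is the lemma. The case $i=n$ holds because $c_J\le\delta$.

If $G_i\le0$, then (2.1) and (2.2) give $E[G_n\mid\mathcal F_i]\le G_i$. Jensen's inequality and $\omega_n\ge\omega_i$ then give (3.6).

Now let $G_i>0$, and condition on $\mathcal F_i$. Write $x_i=kG_i$, $R=R_{i+1}$ and $c=c_{J+n-i-1}\le c_J$. Let $D$ be the event that the position is liquidated during this period. Then $P(D)\le1-\rho$. On $D$, the price at liquidation is below its value at $t_i$.

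The function $y\mapsto((k(y-1)-1)^+)^2$ is increasing and convex, and $X$ is a submartingale. The strong Markov property at the liquidation time therefore gives

$$E[((kR-1)^+)^2;D]\le P(D)\Phi(k). \tag{3.7}$$

Suppose first that $k>\bar k$. By the induction hypothesis, (3.7) and (3.5),

$$Y_i\ge\delta G_i^2\,E[((kR-1)^+)^2;D^c]\ge\delta\rho\,\Phi(\bar k)G_i^2\ge c_JG_i^2 ,$$

which implies (3.6).

Suppose next that $k\le\bar k$. On $D^c$, the inequality $G_{i+1}<0$ forces $R>1/\bar k$, and hence $\omega_{i+1}=1$. Thus $Y_{i+1}\ge G_i^2\ell_c(1-kR)$ on $D^c$. On $D$, trading ends and $G_n=G_{i+1}\ge G_i$, so $Y_{i+1}\ge\delta G_i^2$. Since $1-kR\le2$, (3.7) and (3.5) give

$$E[\ell_c(1-kR);D]\le(4c+\Phi(\bar k))P(D)\le\delta P(D).$$

Consequently $Y_i\ge G_i^2E\ell_c(1-kR)\ge c_{J+n-i}G_i^2$. □

### 3.2 Asymptotics of $U_n$ and $V_n$

**Theorem 3.1.** *Let $p=0$.*

*(i) There is an integer $J$, independent of $W_0$ and the withdrawals, such that $U_n(d)$ and $V_n(d)$ are at least $c_{n+J}d^2$ for all $n\ge1$ and $d>0$.*

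*(ii) Let Assumption 2.1 hold, and fix $d_0>0$ and $0<g<g^*$. Uniformly for $d_0\le d\le e^{gn}$, both $U_n(d)$ and $V_n(d)$ are of the form $d^2e^{-(1+o(1))\Lambda(n)}$.*

*(iii) Let Assumption 2.1 hold. Uniformly for $d$ in compact subsets of $(0,\infty)$,*

$$U_n(d)\sim V_n(d)\sim c_nd^2 .$$

*Proof.* For (i), take $\delta=1$ in Lemma 3.5, choose $\bar k$ and then $J$ to satisfy (3.5), and apply Lemma 2.1. By Lemma 3.2, this also gives the lower bounds in (ii) and (iii).

For the upper bound in (ii), use the strategy of Lemma 3.4 with $k=n^{\epsilon-1}$, and stop at date $l$. Since $w\le(1+W_0/d_0)d$, we obtain

$$U_n(d)\le Cd^2\big(e^{-\alpha n^\epsilon}+n\Phi(n^{\epsilon-1})\big)=d^2e^{-(1-\epsilon+o(1))\Lambda(n)} .$$

Here $\epsilon>0$ is arbitrarily small. The bound for $V_n(d)$ follows from Lemma 2.1, applied with $2d$ and a slightly larger $g$.

For the upper bound in (iii), use (3.2) with $\kappa_i=k_{n-1-i}$ and $f=\min\{1/2,m/(4M)\}$. For $j=n-1-i$, let $P_j$ be the probability that the cap is active at date $i$, that is, $fu_i<k_j$.

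If the cap is inactive, then $E[\ell_{c_j}(G_{i+1})\mid\mathcal F_i]=\ell_{c_{j+1}}(G_i)$. If it is active, the position lies between $0$ and $k_jG_i$, and convexity bounds the same expectation by $c_jG_i^2$. Since $G_i<w$, summing over the dates gives

$$EG_n^2\le c_nd^2+w^2\sum_{j<n}(c_j-c_{j+1})P_j . \tag{3.8}$$

Fix $0<h\le1/8$, and choose $j_0$ such that $k_j\le fh$ for all $j\ge j_0$. For these $j$ we have $mk_j/(2h)\le1/8$. Hence, by (3.1), $c_{j+1}\ge c_j/2$ and

$$1-\frac{mk_j}{2h}\le1-4mk_j\le\Big(\frac{c_{j+1}}{c_j}\Big)^2 .$$

The inequality $(1+s)^{-1}\le1-s+2s^2$, valid for $s\ge-1/2$, gives $E(1+f'R)^{-1}\le1-mf'/2$ for $0\le f'\le f$. Iterating (3.3), we conclude that

$$Ee^{-\Psi(u_i/h)}\le h(1+d/z)\Big(\frac{c_n}{c_{n-i}}\Big)^2,\qquad i\le n-j_0 . \tag{3.9}$$

If $j\ge j_0$, an active cap implies $u_i<h$. So $P_j\le h(1+d/z)c_n^2/c_{j+1}^2$. These terms contribute to the sum in (3.8) at most

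$$2h(1+d/z)\,c_n^2\sum_{j_0\le j<n}\Big(\frac1{c_{j+1}}-\frac1{c_j}\Big)\le2h(1+d/z)\,c_n .$$

If $j<j_0$, we use $u_{i+1}\ge u_i/2$. An active cap then implies $u_{n-j_0}\le2^{j_0}\max_{j<j_0}k_j/f$. By (3.9) and Markov's inequality, $P_j\le C_hc_n^2$, with $C_h$ independent of $n$.

Thus $EG_n^2\le c_n(d^2+Ch+o(1))$, with $C$ independent of $h$. Letting $h\to0$ proves (iii) for $U_n$. Lemma 2.1, applied with $(1+\epsilon)d$, proves it for $V_n$. □

**Remark 3.1** (The Kelly rate). *For $q=1$, the range in (ii) cannot be extended to any $g>g^*$. Let $f^*\in[0,1]$ be log-optimal. Then $W_i^+/\prod_{j\le i}(1+f^*R_j)$ is a supermartingale for every admissible strategy, as in [1]. Markov's inequality and the law of large numbers give $P(W_n>e^{gn}/2)\to0$, uniformly over strategies. Hence $V_n(d)\ge(1/4-o(1))d^2$ at $d=e^{gn}$.*

**Remark 3.2** (Removal of excess wealth). *Suppose that $W_n$ may be replaced by $\min(W_n,w)$, as in [6, 8]. The objective becomes $E(G_n^+)^2$. Under the hypotheses of (ii), Lemma 3.4 with $k=f$ bounds it by $Cd^2e^{-\alpha fn}$. Removing the excess therefore restores exponential decay.*

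## 4 The effect of short sales

In this section $p>0$, Assumption 2.1 holds, and $d\ge d_0>0$. Put

$$\bar m=E\sup_{t\le\Delta}|X_t-1|,\qquad C_1=1+\frac{W_0+L}{d_0}.$$

Then $m\le\bar m<\infty$ and $d\le w\le w+L\le C_1d$. With $b_0=1+1/p$ in Lemma 3.1(ii), let

$$\psi_n=\psi\big((1+32\bar mC_1)n\big)=e^{-(1+o(1))\Lambda(n)} .$$

A short position $x_i<0$ is liquidated when the price relative to $t_i$ first reaches $b=1+W_i/|x_i|\ge b_0$. If that relative price is then at least $2b$, the remaining wealth is at most $-W_i$. Lemma 3.1(ii) therefore gives, for large $n$,

$$x_i<0,\quad W_i\le32\bar mC_1n|x_i|\quad\Longrightarrow\quad P(G_n\ge w+W_i\mid\mathcal F_i)\ge\psi_n . \tag{4.1}$$

We first show that a large overshoot cannot be reversed safely.

**Lemma 4.1.** *For large $n$, every admissible strategy satisfies $E[G_n^2\mid\mathcal F_i]\ge\psi_nd^2$ on the event $\{Z_i+L\ge4(w+L)\}$.*

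*Proof.* Put $H_j=(Z_j+L)^+\ge W_j^+$. Let $\tau$ be the first date $j\ge i$ with $x_j<-W_j^+/(2mn)$, and let $\tau=n$ if there is none.

For $i\le j<\tau$, (2.1) gives $E[H_{j+1}\mid\mathcal F_j]\ge(1-\frac1{2n})H_j$. Hence $E[H_\tau\mid\mathcal F_i]\ge H_i/2\ge2(w+L)$. Since $G_\tau^-\ge H_\tau-(w+L)$, it follows that

$$E[G_\tau^-\mid\mathcal F_i]\ge w+L\ge d .$$

If $\tau<n$, then (4.1) applies at date $\tau$, and $w+W_\tau\ge G_\tau^-$. Therefore $E[G_n^2\mid\mathcal F_\tau]\ge\psi_n(G_\tau^-)^2$. The same inequality is trivial if $\tau=n$. Jensen's inequality completes the proof. □

**Theorem 4.1.** *Let $0<p<\infty$, let Assumption 2.1 hold, and fix $d_0>0$ and $0<g<g^*$. Uniformly for $d_0\le d\le e^{gn}$, both $U_n(d)$ and $V_n(d)$ are of the form*

$$d^2e^{-(2+o(1))\Lambda(n)} .$$

*The lower bound holds uniformly for all $d\ge d_0$.*

*Proof.* By Lemma 2.1, it suffices to treat $U_n$, as in Theorem 3.1.

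*Lower bound.* Take any admissible strategy. Let $\tau$ be the first date with $|x_j|>d/(8\bar mn)$, and let $\tau=n$ if there is none. Then $E|Z_\tau-Z_0|\le d/8$. So the event $\{|Z_\tau-Z_0|\le d/2\}\in\mathcal F_\tau$ has probability at least $3/4$. On this event $W_\tau\le w+L\le C_1d$, and there are three cases.

1. If $\tau=n$, then $G_n^2\ge d^2/4$.

2. If $\tau<n$ and $x_\tau<0$, then (4.1) gives $E[G_n^2\mid\mathcal F_\tau]\ge\psi_nd^2$.

3. If $\tau<n$ and $x_\tau>0$, we use Lemma 3.1(ii). With conditional probability at least $\psi_n$, the position is not liquidated and $R_{\tau+1}\ge32\bar mC_1n$. In that case
$$Z_{\tau+1}+L\ge W_\tau+4C_1d\ge4(w+L).$$
Lemma 4.1 then gives $E[G_n^2\mid\mathcal F_\tau]\ge\psi_n^2d^2$.

Hence $EG_n^2\ge\frac34\psi_n^2d^2$ for large $n$.

*Upper bound.* Let $k=n^{\epsilon-1}$, and follow the strategy of Lemma 3.4 until date $l$. From then on, hold the short position $x_i=kG_i$ while $G_i<0$, and stop trading as soon as $G_i\ge0$. When $G_i<0$ we have $|x_i|\le kW_i$, so the strategy is admissible for large $n$.

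While the position is short, $G_{i+1}=G_i(1-k\tilde R_{i+1})$. Liquidation requires $\tilde R_{i+1}\ge1/k$, so $(1-k\tilde R_{i+1})^+\le(1-kR_{i+1})^+$. For $k\le m/M$, this gives

$$E[(G_{i+1}^-)^2\mid\mathcal F_i]\le(1-mk)(G_i^-)^2 .$$

The process $((k(X_t-1)-1)^+)^2$ is a submartingale. By optional sampling,

$$E[(G_{i+1}^+)^2\mid\mathcal F_i]\le(G_i^+)^2+\Phi(k)(G_i^-)^2 .$$

Iterating these two inequalities and using (3.4), we obtain

$$EG_n^2\le2w^2e^{-\alpha kn}+w^2n\Phi(k)\big(e^{-mk(n-l)}+n\Phi(k)\big).$$

The right side is $d^2e^{-(2-2\epsilon+o(1))\Lambda(n)}$, and $\epsilon>0$ is arbitrarily small. □

Let $\mathcal Y$ be the set of achievable pairs $(\mathcal V,\mathcal E)$. For a set $\mathcal X$ of such pairs or their estimates, let $\mathcal S_\mu(\mathcal X)$ be the set of minimizers of $\mu\mathcal V-\mathcal E$ over its closure. The limit points in [9, Theorem 3.1] belong to $\mathcal S_\mu(\mathcal Y)$.

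**Corollary 4.1.** *Let Assumption 2.1 hold, and fix $\mu>0$ in discounted units. Let $\chi=1$ if $p=0$, and $\chi=2$ if $p>0$. Every $(\mathcal V,\mathcal E)\in\mathcal S_\mu(\mathcal Y)$ satisfies $\mathcal E-\mathcal E_{rf}=e^{(\chi+o(1))\Lambda(n)}$.*

*Proof.* Put $d'=\mathcal E-\mathcal E_{rf}$ and $d=e^{(\chi-\epsilon)\Lambda(n)}$, where $0<\epsilon<1$. Theorems 3.1 and 4.1 give $V_n(d)=o(d)$. By optimality, $d'-\mu\mathcal V\ge d/2$ for large $n$, so $d'\ge d/2$. The lower bounds of those theorems then give $d'\ge\mu\mathcal V\ge\mu d'^2e^{-(\chi+\epsilon)\Lambda(n)}$. □

## 5 Application to Monte Carlo methods

Let $p=0$, and let Assumption 2.1 hold. Let $d=d_n$ stay in a compact subset of $(0,\infty)$. For each $n$, take a strategy with

$$EG_n^2\sim U_n(d), \tag{5.1}$$

for example an exact solution of the embedded problem. We first show that its variance comes from paths containing one very large return. This is analogous to the single big jump principle for heavy-tailed sums [11].

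**Lemma 5.1.** *Fix $\epsilon\in(0,1)$, and let $A_n=\{\max_{i\le n}R_i>n^{1-\epsilon}\}$. Then*

$$P(A_n)\le e^{-(1-\epsilon+o(1))\Lambda(n)},\qquad E[G_n^2;A_n^c]=o(c_n),\qquad (EG_n)^2=o(c_n).$$

*Proof.* The first claim follows from Lemma 3.1(i) and a union bound.

Take $\delta=1/2$, $\bar k=n^{\epsilon-1}$ and $J=\lfloor n^{1-\epsilon/2}\rfloor$. By Lemmas 3.1 and 3.2, condition (3.5) holds for large $n$, and $c_{n+J}\sim c_n$. Lemma 3.5 gives

$$EG_n^2-\tfrac12E[G_n^2;A_n^c]\ge(1-o(1))c_nd^2 .$$

Since $EG_n^2\sim c_nd^2$ by Theorem 3.1(iii), the second claim follows. The third follows from the Cauchy-Schwarz inequality, applied on $A_n$ and on $A_n^c$. □

Let $(\mathcal V,\mathcal E)$ be the MV point of the strategy. By Lemma 5.1, $\mathcal V\sim c_nd^2$. Let $\hat{\mathcal V}$ and $\hat{\mathcal E}$ be the sample variance (with divisor $N$) and the sample mean of $N$ independent copies of $W_n$.

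**Theorem 5.1.** *Under the assumptions of this section, $\hat{\mathcal E}-\mathcal E_{rf}-d\to0$ in probability. Moreover, the following hold for each fixed $\epsilon\in(0,1)$.*

*(i) If $N\le e^{(1-\epsilon)\Lambda(n)}$, then $\hat{\mathcal V}/\mathcal V\to0$ in probability.*

*(ii) If $N\ge e^{(1+\epsilon)\Lambda(n)}$, and the strategy stops investing once $G_i\le0$, then $\hat{\mathcal V}/\mathcal V\to1$ in probability.*

The stopping condition in (ii) never increases $EG_n^2$, by (2.1) and Jensen's inequality.

*Proof.* Let $\bar G$ and $\bar Q$ be the sample means of $G_n$ and $G_n^2$. Then $\hat{\mathcal E}=w-\bar G$ and $\hat{\mathcal V}=\bar Q-\bar G^2$. The first assertion follows from

$$E\bar G^2\le(EG_n)^2+EG_n^2/N. \tag{5.2}$$

For (i), apply Lemma 5.1 with $\epsilon/2$. Since $NP(A_n)\to0$, with probability tending to one no simulated path lies in $A_n$. In that case $\hat{\mathcal V}$ is at most the sample mean of $G_n^2\mathbf 1_{A_n^c}$. This sample mean has expectation $o(c_n)$, which proves (i).

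For (ii), a nonzero position requires $-L<Z_i<w$, and is at most $q(w+L)$. Considering the last such position, we find $|G_n|\le C(1+R^*)$, where $R^*=\max_{i\le n}R_i^+$. Splitting according to whether $R^*\le n^2$, and using Lemma 3.1(i), we obtain

$$EG_n^4\le Cn^4EG_n^2+CnE[X_\Delta^4;X_\Delta\ge n^2]=O(n^4c_n).$$

Hence $Var[\bar Q]/c_n^2=O(n^4/(Nc_n))\to0$. By (5.2) and Lemma 5.1, $E\bar G^2=o(c_n)$. This proves (ii). □

The post-processing of [9, Algorithm 3.1] returns the points of $\bigcup_{\mu>0}\mathcal S_\mu(\mathcal X)$, where $\mathcal X$ is the finite set of computed points. It does not remove the error in (i), however many further values of $\gamma$ are sampled.

**Corollary 5.1.** *In case (i), let $\mathcal X\subset[0,\infty)\times\mathbf R$ be any finite set containing $(\hat{\mathcal V},\hat{\mathcal E})$. Fix $K\ge1$, and put $\mu=4K/(c_nd)$. With probability tending to one, every $(\mathcal V',\mathcal E')\in\mathcal S_\mu(\mathcal X)$ satisfies*

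$$d':=\mathcal E'-\mathcal E_{rf}\ge d/2,\qquad \mathcal V'\le V_n(d')/K .$$

*Proof.* By Theorem 5.1, with probability tending to one,

$$d'-\mu\mathcal V'\ge\hat{\mathcal E}-\mathcal E_{rf}-\mu\hat{\mathcal V}\ge d/2 .$$

Then $d'\ge d/2$ and $\mathcal V'\le d'/\mu\le c_nd'^2/(2K)$. Now apply Theorem 3.1(i), using $c_{n+J}\sim c_n$. □

**Remark 5.1** (Scope). *Theorem 5.1 concerns plain simulation, which is also used to check stored controls, as in [10]. It gives no lower bound for importance sampling, or for methods which compute conditional expectations from the known return distribution.*

**Remark 5.2** (Pure diffusion). *If $\lambda=0$, the Gaussian tail gives Lemma 3.1(i) with $\Lambda(x)=(\log x)^2/(2\sigma^2\Delta)$, for which $\Lambda(Cx^a)\sim a^2\Lambda(x)$. The proofs of Theorems 3.1 and 5.1 use only this part of that lemma. They carry over, with factors such as $1-\epsilon$ in the tail estimates replaced by their squares. Both theorems therefore hold for geometric Brownian motion with this $\Lambda$. The lower bound in Theorem 4.1 uses jumps, and we make no claim about it when $\lambda=0$.*

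## 6 Conclusion

For funded plans in the model of [9], and for gains bounded away from zero and growing below the Kelly rate, the long-horizon frontier is governed by the upper tail of a single return. The long-only variance has exponent $\Lambda(n)$. Short sales double this exponent, and the insolvency rule prevents any further gain. For bounded gains and no short sales, the same rare returns force plain Monte Carlo to use superpolynomially many paths in order to estimate an embedded point.

We have not determined the frontier for underfunded plans, where only the lower bound of Theorem 3.1(i) applies. The case in which the rebalancing interval shrinks as the horizon grows also remains open.
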